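\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}

\title{A short proof of fixed-time synchronization for quaternion-valued
memristor-based neural networks with mixed delays under corrected controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the two fixed-time synchronization (FXTSYN) criteria of
Zhang, Yang, Kou and Liu (arXiv:2301.01275) for quaternion-valued
memristor-based neural networks (QVMNNs) with Lipschitz activations and mixed
delays. Both criteria are false as printed, and counterexamples are given. They
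become true when the delay feedback is directed against the current error, a
term covering the jumps of the memristive weights is added, and the weights are
measured in the one-norm. With these corrections, both criteria are proved under
the original gain inequalities, with settling times no larger than the original
ones. The proof rests on one norm estimate and one change of variables. It
quotes neither quaternion sign identities nor a fixed-time stability theorem.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A quaternion-valued neural network stores four real signals in each neuron and
couples the neurons through a non-commutative product. When the synapses are
memristors, the connection weights also jump as the state crosses a threshold,
so solutions are understood in the sense of Filippov \cite{Filippov}. A response
network achieves FXTSYN with a drive network if their difference vanishes after
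a time that is bounded independently of the initial data. The underlying notion
of stability is due to Polyakov \cite{Polyakov}.

FXTSYN of delayed QVMNNs has been studied by Wei and Cao \cite{WeiCao} and by
Chen et al.\ \cite{Chen}, the latter by splitting the network into four real
systems. Peng et al.\ \cite{Peng} avoided such a splitting for quaternion-valued
networks through a calculus for the quaternion sign function and the one-norm.
Zhang, Yang, Kou and Liu \cite{ZYKL} applied this calculus to QVMNNs with mixed
delays. Their main result is \cite[Theorem 3.1]{ZYKL}, and
\cite[Theorem 3.2]{ZYKL} is a companion with a switching exponent. Each has its
own expansion of a Lyapunov derivative into conjugate pairs, several pages long,
and together they rely on four quoted lemmas. Throughout, \cite{ZYKL} means the
arXiv text of January 2023.

However, these two theorems cannot be proved literally, because they are false.
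The delay terms of the controllers can push the error away from zero, an
obstruction of the kind identified by Efimov et al.\ \cite{Efimov}. In addition,
the error system of \cite{ZYKL} gives the drive and the response the same
weights even when they lie on opposite sides of a threshold. This paper
therefore corrects the statements and gives a short proof of the corrected ones.
It makes three contributions.

\begin{itemize}
\item Both criteria are proved, for Lipschitz activations, after three
corrections. The delay terms of the controller are pooled and directed against
the current error. A bound for the weight mismatch is added to them. The weights
are measured in the one-norm, as in Example 1 of \cite{ZYKL}, rather than by the
modulus. The networks, the instantaneous feedback and the gain inequalities are
otherwise unchanged.

\item Two lemmas, each proved in a few lines, yield both criteria and all the
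settling times. The only fact used about the quaternion product, besides
bilinearity, is that the one-norm is submultiplicative. The factors
$n^{2(1-\beta)}$ and $n^{-2\gamma}$ in the estimates of \cite{ZYKL} improve to
$n^{1-\beta}$ and $n^{-\gamma}$.

\item Exact counterexamples show that none of the three corrections can simply
be omitted.
\end{itemize}

The tools are classical. The Lyapunov function is the one-norm of the error, as
in \cite{Peng,ZYKL}. It is differentiated by Kato's argument \cite{Kato}.
Expressing a settling time as an integral goes back at least to Haimo
\cite{Haimo}, and Lu, Liu and Chen \cite{Lu} used it for fixed-time stability.
Dominating a disturbance by feedback along a unit vector is standard in
sliding-mode control \cite{Utkin}, and discontinuous feedback has been used for
memristive networks in \cite{Guo,YangHo}.

Section 2 sets up the model and proves the two lemmas. Section 3 derives the
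criteria, Section 4 contains the counterexamples, and Section 5 concludes.

\vspace{1ex}
\noindent\textbf{Notations}: Bold letters denote quaternions or vectors of
quaternions. We identify $\mathbb H^n$ with $\mathbb R^{4n}$, write
$\langle\cdot,\cdot\rangle$ for the real inner product, and write $\|\cdot\|$
for the one-norm, the sum of the absolute values of the real coordinates. The
modulus is $|\cdot|$. The length of the distributed delay, called $\pi$ in
\cite{ZYKL}, is $\delta$.

\section{Model Formulation and Preliminaries}

\subsection{Quaternion Algebra Fundamentals}

The product of two of the units $1,i,j,k$ is again one of them, up to sign.
Expanding a product and using the triangle inequality therefore gives
\begin{equation}\label{sub}
\|\bm a\bm z\|\le\|\bm a\|\,\|\bm z\|,\qquad \bm a,\bm z\in\mathbb H.
\end{equation}
The function $\sgn$ acts on each real coordinate, with $\sgn 0=0$. As in
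\cite{ZYKL}, $[\bm z]^r=\|\bm z\|^r\sgn\bm z$. We set $\|\bm z\|^0=1$.

\subsection{QVMNNs with Unilateral Coefficients}

Let $0\le\tau(t)\le\tau$ and $0\le\delta\le\tau$. For an array
$\omega=(\bm a_{pq},\bm b_{pq},\bm c_{pq})_{p,q=1}^n$ of quaternion weights, the
synaptic input to neuron $p$ at time $t$ is
\begin{align*}
\bm N_p(\omega,\bm x)=\sum_{q=1}^n\Big(&\bm a_{pq}\bm f_q(\bm x_q(t))
+\bm b_{pq}\bm g_q(\bm x_q(t-\tau(t)))\\
&+\bm c_{pq}\int_{t-\delta}^t\bm h_q(\bm x_q(s))\,ds\Big).
\end{align*}
The drive and response systems are
\begin{align}
\dot{\bm x}_p&=-d_p\bm x_p+\bm N_p(\omega^x,\bm x)+\bm I_p,\label{drive}\\
\dot{\bm y}_p&=-d_p\bm y_p+\bm N_p(\omega^y,\bm y)+\bm I_p+\bm u_p,\label{resp}
\end{align}
where $d_p>0$, $\bm I_p\in\mathbb H$, and $\bm u_p$ is the controller. In
$\omega^x$, the weight $\bm a_{pq}$ equals a constant $\hat{\bm a}_{pq}$ if
$|\bm x_p(t)|\le r_p$ and a constant $\check{\bm a}_{pq}$ otherwise, where
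$r_p>0$. The weights $\bm b_{pq},\bm c_{pq}$ switch in the same way, and
$\omega^y$ is defined likewise from $\bm y$.

\begin{definition}\label{sol}
A solution is a continuous pair $(\bm x,\bm y)$ on an interval $[-\tau,t^*)$,
$0<t^*\le\infty$, that is locally absolutely continuous on $[0,t^*)$ and
satisfies \eqref{drive}--\eqref{resp} almost everywhere there. At a
discontinuity, each discontinuous quantity may take any value in the convex hull
of its limiting values. In particular, a weight on its threshold may lie
anywhere on the segment between its two values, independently for $\bm x$ and
$\bm y$. In a controller, the sign of a zero coordinate may lie anywhere in
$[-1,1]$.
\end{definition}

\begin{definition}
The systems achieve FXTSYN within time $T$ if, for every solution, the error
$\bm e=\bm y-\bm x$ vanishes at all times $t\ge T$ of its interval.
\end{definition}

Existence of solutions for all $t\ge0$ is addressed in Remark \ref{exist}. The
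error satisfies
\begin{equation}\label{err}
\dot{\bm e}_p=-d_p\bm e_p
+\big(\bm N_p(\omega^y,\bm y)-\bm N_p(\omega^y,\bm x)\big)+\bm m_p+\bm u_p,
\end{equation}
where $\bm m=\bm N(\omega^y-\omega^x,\bm x)$ is the weight mismatch. From now on
$M(t)$ denotes any bound with $\|\bm m\|\le M$ almost everywhere. By
\eqref{sub}, one can always take
\begin{align}
M=\sum_{p,q}\Big(&\|\hat{\bm a}_{pq}-\check{\bm a}_{pq}\|\,\|\bm f_q(\bm x_q(t))\|
+\|\hat{\bm b}_{pq}-\check{\bm b}_{pq}\|\,\|\bm g_q(\bm x_q(t-\tau(t)))\|
\nonumber\\
&+\|\hat{\bm c}_{pq}-\check{\bm c}_{pq}\|
\int_{t-\delta}^t\|\bm h_q(\bm x_q(s))\|\,ds\Big).\label{M}
\end{align}
For bounded activations a constant suffices. The error system studied in
\cite{ZYKL} is \eqref{err} with $\bm m=0$, and for it one can take $M=0$.

\vspace{1ex}
\noindent\textbf{Assumption (A1).} The activations
$\bm f_q,\bm g_q,\bm h_q:\mathbb H\to\mathbb H$ vanish at $0$ and are Lipschitz
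in the one-norm, with constants $\upsilon_q,\varrho_q,\iota_q$ respectively.
\vspace{1ex}

Let $a^+_{pq}=\max\{\|\hat{\bm a}_{pq}\|,\|\check{\bm a}_{pq}\|\}$. This bounds
the norm on the whole segment between the two values. Define $b^+_{pq}$ and
$c^+_{pq}$ likewise, and put
\begin{gather*}
A_p=\upsilon_p\sum_q a^+_{qp},\qquad B_p=\varrho_p\sum_q b^+_{qp},\qquad
C_p=\iota_p\sum_q c^+_{qp},\\
V=\|\bm e(t)\|,\qquad \bm e_p^\tau=\bm e_p(t-\tau(t)),\qquad
J_p=\int_{t-\delta}^t\|\bm e_p(s)\|\,ds.
\end{gather*}
When $V=0$, Definition \ref{sol} lets $\bm e/V$ be any vector of norm at most
$1$. When $V>0$, the numbers $\|\bm e_p\|/V$ lie in $[0,1]$ and sum to $1$, so
\begin{equation}\label{pow}
\sum_{p:\,\bm e_p\ne0}\|\bm e_p\|^r\ge
\begin{cases}V^r,&0\le r\le1,\\ n^{1-r}V^r,&r\ge1.\end{cases}
\end{equation}
The first case uses $s^r\ge s$ on $(0,1]$, and the second uses the convexity of
$s^r$.

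\begin{lemma}\label{est}
Suppose that (A1) holds and that
\[
\bm u_p=\ell_p\bm e_p-\rho_p(t)\sgn\bm e_p-(S(t)+M(t))\frac{\bm e_p}{V},
\]
where $\ell_p\in\mathbb R$, $\rho_p\ge0$ and
$S\ge\sum_p(B_p\|\bm e_p^\tau\|+C_pJ_p)$. Then, along every solution and almost
everywhere on $\{V>0\}$,
\[
\dot V\le\kappa V-\sum_{p:\,\bm e_p\ne0}\rho_p,
\qquad \kappa=\max_p(A_p-d_p+\ell_p).
\]
\end{lemma}

\begin{proof}
Both $\bm e$ and $V$ are locally absolutely continuous. Fix $t>0$ at which both
are differentiable, \eqref{err} holds and $V(t)>0$. Let
$\bm\sigma=\sgn\bm e(t)$, with $\sgn0=0$. Then
$\langle\bm\sigma,\bm z\rangle\le\|\bm z\|$ for all $\bm z$, with equality for
$\bm z=\bm e(t)$. Thus $V(s)-\langle\bm\sigma,\bm e(s)\rangle$ has a minimum at
$s=t$, and $\dot V=\langle\bm\sigma,\dot{\bm e}\rangle$ there. Moreover,
$\langle\bm\sigma_p,\sgn\bm e_p\rangle$ counts the nonzero coordinates of
$\bm e_p$, whatever values the controller uses at the others. Hence
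\[
\dot V\le\sum_p(\ell_p-d_p)\|\bm e_p\|
+\|\bm N(\omega^y,\bm y)-\bm N(\omega^y,\bm x)\|
+\|\bm m\|-S-M-\sum_{p:\,\bm e_p\ne0}\rho_p.
\]
The claim follows because $\|\bm m\|\le M$ and, by \eqref{sub} and (A1),
\begin{align*}
\|\bm N(\omega^y,\bm y)-\bm N(\omega^y,\bm x)\|
&\le\sum_q\big(A_q\|\bm e_q\|+B_q\|\bm e_q^\tau\|+C_qJ_q\big)\\
&\le\sum_qA_q\|\bm e_q\|+S.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{time}
Let $V\ge0$ be locally absolutely continuous on $[0,t^*)$, and let
$W:(0,\infty)\to(0,\infty)$ be piecewise continuous with $1/W$ integrable. If
$\dot V\le-W(V)$ almost everywhere on $\{V>0\}$, then $V$ is nonincreasing and
$V(t)=0$ whenever $t\ge\int_0^{V(0)}dv/W(v)$.
\end{lemma}

\begin{proof}
A zero of $V$ is a minimum, so $\dot V=0$ almost everywhere on $\{V=0\}$. Hence
$V$ is nonincreasing. If $V(t)>0$, then $V>0$ on $[0,t]$, and the monotone,
absolutely continuous substitution $v=V(s)$ gives
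\[
t\le\int_0^t\frac{-\dot V(s)}{W(V(s))}\,ds
=\int_{V(t)}^{V(0)}\frac{dv}{W(v)}<\int_0^{V(0)}\frac{dv}{W(v)}.\qedhere
\]
\end{proof}

\section{Main results}

In this section, each criterion is obtained by choosing $\ell_p$, $\rho_p$ and
$S$ in Lemma \ref{est}. Let $0<\alpha<1<\beta$. The controller printed for
\cite[Theorem 3.1]{ZYKL} is
\begin{equation}\label{old1}
\bm u_p=\lambda_{1p}\bm e_p-\lambda_{2p}[\bm e_p]^\alpha
-\lambda_{3p}[\bm e_p]^\beta+\lambda_{4p}\bm e_p^\tau+\lambda_{5p}J_p.
\end{equation}
We add up the norms of its delay terms,
\[
S_1=\sum_q\big(|\lambda_{4q}|\,\|\bm e_q^\tau\|+|\lambda_{5q}|J_q\big),
\]
and apply this amount, together with $M$, against the current error:
\begin{equation}\label{new1}
\bm u_p=\lambda_{1p}\bm e_p-\lambda_{2p}[\bm e_p]^\alpha
-\lambda_{3p}[\bm e_p]^\beta-(S_1+M)\frac{\bm e_p}{V}.
\end{equation}

\begin{theorem}\label{thm1}
Suppose that (A1) holds and that, for every $p$,
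\begin{equation}\label{gain1}
d_p-\lambda_{1p}-A_p\ge0,\quad B_p+\lambda_{4p}\le0,\quad
C_p+\lambda_{5p}\le0,\quad\lambda_{2p},\lambda_{3p}>0.
\end{equation}
Put $\lambda_2=\min_p\lambda_{2p}$ and $\lambda_3=\min_p\lambda_{3p}$. Under the
controller \eqref{new1}, the systems \eqref{drive} and \eqref{resp} achieve
FXTSYN within time
\[
T_1=\frac1{\lambda_2}
\Big(\frac{\lambda_2}{n^{1-\beta}\lambda_3}\Big)^{\frac{1-\alpha}{\beta-\alpha}}
\Big(\frac1{1-\alpha}+\frac1{\beta-1}\Big).
\]
\end{theorem}

\begin{proof}
By \eqref{gain1}, Lemma \ref{est} applies with $\ell_p=\lambda_{1p}$, $S=S_1$
and $\rho_p=\lambda_{2p}\|\bm e_p\|^\alpha+\lambda_{3p}\|\bm e_p\|^\beta$, and
$\kappa\le0$. With $b=n^{1-\beta}\lambda_3$, inequality \eqref{pow} gives
$\dot V\le-\lambda_2V^\alpha-bV^\beta$ almost everywhere on $\{V>0\}$. By Lemma
\ref{time}, the settling time is at most
\begin{equation}\label{split}
\int_0^\infty\frac{dv}{\lambda_2v^\alpha+bv^\beta}
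\le\frac{v_0^{1-\alpha}}{\lambda_2(1-\alpha)}+\frac{v_0^{1-\beta}}{b(\beta-1)}
\end{equation}
for any $v_0>0$. Here only $\lambda_2v^\alpha$ is kept below $v_0$, and only
$bv^\beta$ above it. The choice $v_0=(\lambda_2/b)^{1/(\beta-\alpha)}$ gives
$T_1$.
\end{proof}

Taking $v_0=1$ in \eqref{split} gives the following.

\begin{corollary}
With the hypotheses and the controller of Theorem \ref{thm1}, FXTSYN is achieved
within time
\[
T_2=\frac1{\lambda_2(1-\alpha)}+\frac1{n^{1-\beta}\lambda_3(\beta-1)}.
\]
\end{corollary}

The times stated in Theorem 3.1 and Corollary 3.1 of \cite{ZYKL} have
$n^{2(1-\beta)}$ in place of $n^{1-\beta}$. They equal $T_1,T_2$ for $n=1$ and
are larger for $n\ge2$. The integral in \eqref{split} is evaluated exactly in
\cite{Aldana}.

The second controller of \cite{ZYKL} uses a switching exponent, following a
lemma attributed there to Li et al. With $\mu>0$ and $1\le\gamma<2$, it reads
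\begin{equation}\label{old2}
\bm u_p=-k_{1p}\bm e_p-\mu[\bm e_p]^{\gamma+\sgn(V-1)}
+k_{2p}\bm e_p^\tau+k_{3p}\sum_qJ_q.
\end{equation}
The same correction gives
\begin{equation}\label{new2}
\bm u_p=-k_{1p}\bm e_p-\mu[\bm e_p]^{\gamma+\sgn(V-1)}-(S_2+M)\frac{\bm e_p}{V},
\end{equation}
where $S_2=\sum_q|k_{2q}|\,\|\bm e_q^\tau\|+\sum_{p,q}|k_{3p}|J_q$.

\begin{theorem}\label{thm2}
Suppose that (A1) holds. Let $0<\mu_1\le\mu n^{-\gamma}$ and
$\kappa=\max_p(A_p-d_p-k_{1p})$, and assume that, for every $p$,
\begin{equation}\label{gain2}
\kappa<\mu_1,\qquad B_p+k_{2p}\le0,\qquad\sum_q\iota_qc^+_{pq}+k_{3p}\le0.
\end{equation}
Under the controller \eqref{new2}, the systems \eqref{drive} and \eqref{resp}
achieve FXTSYN within time
\[
T_4=\frac{L(\mu)}{2-\gamma}+\frac{L(\mu_1)}{\gamma},\qquad
L(c)=\int_0^1\frac{dz}{c-\kappa z}=
\begin{cases}\frac1\kappa\ln\frac{c}{c-\kappa},&\kappa\ne0,\\[1mm]
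\frac1c,&\kappa=0.\end{cases}
\]
If $\|\bm e(0)\|\le1$, the error vanishes from time $T_3=L(\mu)/(2-\gamma)$ on.
\end{theorem}

\begin{proof}
Summing the last inequality of \eqref{gain2} over $p$ gives
$\sum_p|k_{3p}|\ge\sum_qC_q\ge\max_qC_q$. Hence Lemma \ref{est} applies with
$\ell_p=-k_{1p}$ and $S=S_2$. For $V<1$ we have
$\rho_p=\mu\|\bm e_p\|^{\gamma-1}$. For $V\ge1$ we have
$\rho_p\ge\mu\|\bm e_p\|^{\gamma+1}$; this includes all values allowed at $V=1$,
since $\|\bm e_p\|\le1$ there. By \eqref{pow}, $\dot V\le-W(V)$ almost
everywhere on $\{V>0\}$, where
\[
W(v)=\begin{cases}
v^{\gamma-1}(\mu-\kappa v^{2-\gamma}),&0<v<1,\\
v^{\gamma+1}(\mu_1-\kappa v^{-\gamma}),&v\ge1.
\end{cases}
\]
This function is positive because $\kappa<\mu_1\le\mu$ and $\mu_1>0$. The
substitutions $z=v^{2-\gamma}$ and $z=v^{-\gamma}$ give
\[
\int_0^1\frac{dv}{W(v)}=\frac{L(\mu)}{2-\gamma},\qquad
\int_1^\infty\frac{dv}{W(v)}=\frac{L(\mu_1)}{\gamma}.
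\]
Both claims now follow from Lemma \ref{time}.
\end{proof}

The choice $\mu_1=\mu n^{-2\gamma}$ gives the gain inequalities of
\cite[Theorem 3.2]{ZYKL}, where $\kappa$ is called $d$. For $\kappa\le0$, $T_4$
is then exactly the time stated there. For $\kappa>0$ it is smaller, since
$L(\mu_1)<1/(\mu_1-\kappa)$. The time $T_3$ is the first of the two positive
summands in the estimate of \cite{ZYKL} for small initial errors.

\begin{remark}
With $\bm\sigma=\sgn\bm e\ne0$, the proof of \cite[Theorem 3.1]{ZYKL} uses
\[
\sum_p\langle\bm\sigma_p,\lambda_{4p}\bm e_p^\tau+\lambda_{5p}J_p\rangle\le-S_1.
\]
This comes from multiplying $\langle\bm\sigma_p,\bm z\rangle\le\|\bm z\|$ by
nonpositive gains without reversing the inequality. The replacement term
$-S_1\bm e/V$ satisfies the desired estimate with equality. Its cost is that one
common scalar signal must reach all neurons. If $\lambda_{4p}=\lambda_{5p}=0$
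for all $p$ and $M=0$, then \eqref{new1} is the printed controller \eqref{old1}.
\end{remark}

\begin{remark}\label{exist}
The theorems concern every solution, so uniqueness is not needed. For existence,
let $\tau(\cdot)$ be continuous and let $M$ be given by \eqref{M}. A functional
differential inclusion in finite dimensions has a local solution for every
continuous initial history if its right-hand side is upper semicontinuous with
nonempty compact convex values \cite[Chapter 4]{AubinCellina}. Definition
\ref{sol} gives such a right-hand side for \eqref{new1} and \eqref{new2}. By
(A1) and Gronwall's inequality, $\bm x$ is bounded on bounded intervals. Since
$V$ is nonincreasing, so is $\bm y$, and hence so are their derivatives. Every
solution therefore extends to all $t\ge0$.
\end{remark}

\begin{remark}
The proofs use a weight only as a real-linear map of $\mathbb H$ satisfying
\eqref{sub}. They remain valid when each weight switches between two arbitrary
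real-linear maps, with operator norms in $a^+_{pq},b^+_{pq},c^+_{pq}$ and in
\eqref{M}. This covers the bilateral coefficients
$\bm z\mapsto\grave{\bm a}\bm z\acute{\bm a}$, under the same two-state
switching law. That model is introduced in \cite[Section 2.2]{ZYKL}, where no
criterion is proved for it.
\end{remark}

\section{Examples}

Four exact examples show why the statements had to be changed. Activations that
are not specified may be taken to be the identity.

\begin{example}[The printed delay feedback]
Take any network satisfying (A1) with $\bm I=0$ and
$\bar\tau:=\sup_t\tau(t)<\delta$. Use \eqref{old1} with any gains that satisfy
\eqref{gain1} and $C_p+\lambda_{5p}<0$ for all $p$. Let $\bm x\equiv0$. Then
$\bm m=0$, so $\bm e=\bm y$ solves the error system of \cite{ZYKL}. We claim
that no solution with $\bm y(0)\ne0$ vanishes for all large $t$.

Otherwise $T=\sup\{t:\bm y(t)\ne0\}$ is positive and finite. For
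$t\in(T+\bar\tau,T+\delta)$, the vectors $\bm y(t)$, $\dot{\bm y}(t)$ and
$\bm y(t-\tau(t))$ are zero. For almost every such $t$, equation \eqref{resp}
reduces to
\[
-\lambda_{5p}J_p=\sum_q\hat{\bm c}_{pq}\int_{t-\delta}^t\bm h_q(\bm y_q(s))\,ds.
\]
Taking norms and summing gives $\sum_p(|\lambda_{5p}|-C_p)J_p\le0$. Thus
$\bm y=0$ on $[t-\delta,t]$, which contradicts the definition of $T$ because
$t-\delta<T<t$.

The argument also applies to \eqref{old2} when $1<\gamma<2$ and the last
inequality of \eqref{gain2} is strict, with $\sum_q|k_{3q}|>C_p$ in place of
$|\lambda_{5p}|$. Hence Theorems 3.1 and 3.2 of \cite{ZYKL} fail as printed,
even for real weights that do not switch.
\end{example}

\begin{example}[The weight mismatch]
Let $n=1$, $d_1=r_1=1$, $\bm I_1=1$, $\bm f_1(\bm z)=\bm z$,
$\hat{\bm a}_{11}=0$ and $\check{\bm a}_{11}=1$, with all other weights zero.
Then $\bm x\equiv1$ solves \eqref{drive}. For real $\varepsilon>0$, the constant
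$\bm y\equiv1+\varepsilon$ solves \eqref{resp} if $\bm u_1=-1$. For any gains
satisfying \eqref{gain1}, both \eqref{old1} and \eqref{new1} with $M$ deleted
give
\[
\bm u_1=(\lambda_{11}+\lambda_{41}+\delta\lambda_{51})\varepsilon
-\lambda_{21}\varepsilon^\alpha-\lambda_{31}\varepsilon^\beta.
\]
This tends to $0$ as $\varepsilon\to0$ and to $-\infty$ as
$\varepsilon\to\infty$, so it equals $-1$ for some $\varepsilon>0$. The error is
then a nonzero constant. The same reasoning applies to the second controller
when $1<\gamma<2$.
\end{example}

\begin{example}[Redirection without pooling]
One might try to replace the delay terms of \eqref{old1} by
$(\lambda_{4p}\|\bm e_p^\tau\|+\lambda_{5p}J_p)\sgn\bm e_p$, neuron by neuron.
Let $n=2$, $\bm I=0$, $\tau(t)\equiv\tau$, $\bm g_2(\bm z)=\bm z$ and
$\hat{\bm b}_{12}=\check{\bm b}_{12}=1$, with all other weights zero. Since
$B_1=C_1=0$, condition \eqref{gain1} allows $\lambda_{41}=\lambda_{51}=0$. Take
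$\bm x\equiv0$, and $\bm y_2=1$ on $[-\tau,0]$. Then, on $[0,\tau]$,
\[
\dot{\bm e}_1=1+(\lambda_{11}-d_1)\bm e_1-\lambda_{21}[\bm e_1]^\alpha
-\lambda_{31}[\bm e_1]^\beta,
\]
so $\bm e_1$ cannot vanish identically on any subinterval. The settling time is
at least $\tau$, which can be arbitrarily large, whereas the claimed bound does
not depend on $\tau$.
\end{example}

\begin{example}[The norm of the weights]
In \cite{ZYKL}, $a^+_{pq}$ is defined with the modulus but computed in Example 1
with the one-norm. The modulus does not suffice under (A1). Let $n=1$, $d_1=1$,
$\bm I_1=0$ and $\hat{\bm a}_{11}=\check{\bm a}_{11}=\bm a=1+i+j+k$, with all
other weights zero. Let $\bm f_1(\bm z)$ be the sum of the four coordinates of
$\bm z$, so that $\upsilon_1=1$. The gains
\[
\lambda_{11}=-1,\qquad\lambda_{21}=\lambda_{31}=\tfrac14,\qquad
\lambda_{41}=\lambda_{51}=0
\]
satisfy \eqref{gain1} if $a^+_{11}$ is read as $|\bm a|=2$. Here \eqref{M} gives
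$M=0$, so \eqref{old1} and \eqref{new1} coincide. Yet $\bm x\equiv0$,
$\bm y\equiv\bm a/4$ is a solution, since $\bm f_1(\bm y)=1$ and
$[\bm y]^\alpha=[\bm y]^\beta=\bm a$.
\end{example}

\section{Conclusions}

The two FXTSYN criteria of \cite{ZYKL} fail for the printed controllers. They
hold for Lipschitz activations once the delay feedback is pooled and directed
against the current error, the weight mismatch is covered, and the weights are
measured in the one-norm. The original gain inequalities then suffice, and the
settling times are no larger than those originally stated. Both criteria follow
from a single estimate for the derivative of the one-norm and a single scalar
integration.

\end{document}
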